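# Two MIMO Modes Are Harder Than One: An Unconditional Query Lower Bound for LTE Downlink Scheduling with Submodular Profits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Yang, Ren, Lin and Shen gave a 4-approximation for Frequency Domain Packet Scheduling (FDPS) in which every user selects one of two MIMO modes, each with a non-decreasing submodular profit. We ask how far this ratio can be reduced when the profits are accessed by value queries. With one mode, the answer is known to be e/(e−1) ≈ 1.582. We prove that the second mode makes the problem strictly harder. For some small constant δ > 0, every randomized algorithm with ratio e/(e−1)+δ needs superpolynomially many queries. No complexity assumption is used, and computation between queries is unrestricted. The construction combines a low-degree test, a hat-guessing strategy, and submodular functions with many decoy sets. We also give a randomized polynomial-time algorithm with ratio 1.622, so the best ratio is determined to within 2.6%.**

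***Index Terms*—Long Term Evolution (LTE), frequency domain packet scheduling (FDPS), submodular function, query complexity, approximation ratio, low-degree test.**

## I. Introduction

In the LTE downlink, a base station distributes resource blocks (RBs) among its users once per transmission time interval. Under Single-User MIMO (SU-MIMO), an RB serves at most one user. Each user must also use the same mode, *transmit diversity* or *spatial multiplexing*, on all of its RBs. Xu *et al.* [1] capture many scheduling policies at once by allowing any non-decreasing submodular profit for each user and mode. They rule out an approximation scheme unless P = NP, and they obtain the ratio 4 with an algorithm that only evaluates profits.

Once the modes are fixed, their problem becomes submodular welfare maximization, whose optimal ratio with value queries is $e/(e-1)$ [4], [5]. One might hope that a single binary choice per user costs nothing more. This is so when there are logarithmically many users, since all mode vectors can then be tried. The ratio $e/(e-1)$ is also attainable for any number of users if demand queries are available [8].

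We show that the hope fails in general. Theorem 1 gives a constant $\delta>0$ such that polynomially many value queries cannot achieve the ratio $e/(e-1)+\delta$, even with unlimited computation. Theorem 2 shows that this bound is close to the truth.

TABLE I: Ratios for general submodular profits with value queries

| Setting | Lower bound | Upper bound |
|---|---|---|
| One mode [4], [5] | $e/(e-1)$ | $e/(e-1)$ |
| Two modes [1] | some constant above 1, if P ≠ NP | 4 |
| Two modes, this paper | $e/(e-1)+\delta$, unconditional | 1.622, randomized |

The constant $\delta$ is very small, and we do not compute it. The hard profits are specially constructed, so the lower bound does not apply to particular policies such as Proportional-Fair.

Section II reviews earlier work, and Section III fixes the model. Section IV proves the lower bound. Section V presents the algorithm, and Section VI concludes. Two auxiliary lemmas are proved in the appendices.

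## II. Related Works

S.-B. Lee *et al.* [2] prove NP-hardness and a ratio of 2 for the additive Proportional-Fair profit. H. Zhang *et al.* [3] treat backlogged and finite-queue traffic. For general profits, replacing the greedy subroutine of [1] by the algorithm of G. Calinescu *et al.* [4] immediately gives $2e/(e-1)$.

For one mode, S. Khot *et al.* [6] show that beating $e/(e-1)$ is NP-hard, and V. Mirrokni *et al.* [5] show that it needs exponentially many value queries. J. Vondrák [7] derives such query bounds from the *symmetry gap* of a fixed instance, by replacing each item with many copies. Copying RBs cannot prove Theorem 1, because the number of mode vectors stays constant. U. Feige [8] attains $e/(e-1)$ with demand queries for fractionally subadditive valuations, which include maxima of non-decreasing submodular functions.

Our lower bound uses several existing ideas.

- Functions that hide one valuable set go back to G. Nemhauser and L. Wolsey [11]. Lemma 1 is a monotone version of a function of U. Feige *et al.* [12].
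- Submodular functions with exceptional values on many nearly disjoint sets appear in the work of M.-F. Balcan and N. Harvey [13], and of S. Dobzinski and J. Vondrák [14].
- Our pools follow Feige's coverage reduction [9]. The role of Poisson averages of concave functions is developed by S. Barman *et al.* [10].
- Lemma 4 uses the Hamming code strategy for T. Ebert's hat game; see [15].
- The low-degree theorem is due to S. Arora and M. Sudan [16]; see also [17].

Reductions of the kind in [9], [10] give only conditional hardness, since an unbounded algorithm can find the satisfying labeling. Our contribution is to use superpolynomially many satisfying labelings, all publicly known, and to make the profits penalize every one of them except a secret one.

Our algorithm uses linear upper bounds on submodular functions as in the conference version of [4]. It also uses Edmonds' tight-set argument [18], biased rounding as in MAX SAT [19], and proportional allocation [20].

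## III. Problem Formalization

### A. System Model

Let $M$ be a set of $m$ RBs and $N$ a set of $n$ users. User $i$ earns $p(S,i,j)$ from the set $S\subseteq M$ in mode $j\in\{0,1\}$. We call a set function *admissible* if it is non-decreasing, submodular and zero on the empty set. As in [1], every $p(\cdot,i,j)$ is admissible.

### B. LTE DL SU-MIMO FDPS

The scheduling problem is

$$\max\Big\{\sum_{i\in N}p(S_i,i,j_i)\ :\ j_i\in\{0,1\},\ S_1,\dots,S_n\subseteq M\text{ pairwise disjoint}\Big\}.\tag{1}$$

Its optimum is denoted by $OPT$. A *query* returns one value $p(S,i,j)$. An algorithm has ratio $R$ if its expected profit is at least $OPT/R$ on every instance. For statements about running time, profits are rational and their bit length counts toward the input size.

We write $t^+=\max(t,0)$ and $\beta=1-2/e$. The tangent at $h=1$ gives

$$1-e^{-h}\le\beta+h/e .\tag{2}$$

Other notation is local to its section.

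## IV. Hardness Results

*Theorem 1:* For every integer $k\ge2$ there are constants $\delta,c_0>0$ such that no randomized algorithm for (1) that makes at most $\exp(c_0\ln^k(n+m))$ queries has ratio $e/(e-1)+\delta$.

We construct one *public* instance with a small optimum, and a distribution over *planted* instances with a large optimum. Mode vectors will encode polynomials, and the RBs form three bands.

1. The *reserve band* serves mode 0. It puts a fixed price on moving a user to mode 1.
2. The *pool band* yields less than a $1-1/e$ fraction of its planted value, unless many users in mode 1 follow a common polynomial.
3. The *code band* penalizes users who follow a common polynomial. A planted instance lifts this penalty for one secret polynomial.

### A. Profits with Hidden Sets

We verify admissibility by showing that first derivatives are non-negative and second derivatives are non-positive. The functions that we differentiate have Lipschitz gradients. At break points, second derivatives are taken one-sidedly.

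Define $\omega(0)=0$ and $\omega(t)=2-1/t$ for integers $t\ge1$. This sequence is concave, with increments in $[0,1]$.

*Lemma 1:* Let a set of $2s$ RBs be split into halves $U_1,U_2$, and let $0<\epsilon<1/2$. For a subset $S$, put $x=|S|/(2s)$ and $d=(|S\cap U_1|-|S\cap U_2|)/(2s)$. Then

$$G(S)=2x-x^2,\qquad G^*(S)=2x-x^2+\big((|d|-\epsilon)^+\big)^2$$

are admissible, and $G^*(U_1)=G^*(U_2)\ge1-\epsilon$. Any $t$ users with profit $G$ who share these RBs earn at most $\omega(t)$ in total.

*Proof:* Use the variables $a_i=|S\cap U_i|/s$. The first derivatives of both functions are at least $1-x-|d|=1-\max(a_1,a_2)\ge0$. The second derivatives are at most $-\frac12+\frac12=0$. Moreover, $G^*(U_i)=\frac34+(\frac12-\epsilon)^2\ge1-\epsilon$. By concavity, $t\ge1$ users earn at most $t(2/t-1/t^2)=\omega(t)$. ∎

The next lemma lowers the value of every set in a large family. Any one of these sets can instead be given almost full value, and each query detects this change for only a bounded number of the sets.

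*Lemma 2:* For every $\epsilon\in(0,1/100)$ there are $\eta\in(0,1/4)$ and $L$ with the following property. Let $\mathcal O$ be a family of $s$-subsets of a finite set $U$, with pairwise intersections of size at most $\eta s$. Write $h=|S|/s$. Then there are admissible functions $f$ and $f^O$ $(O\in\mathcal O)$ on $U$, with values in $[0,1]$, such that:

(a) $f(S)\le1-e^{-h}$ for all $S$. If $S$ is contained in a member of $\mathcal O$, then $f(S)\le\beta+h/e-1/100$.

(b) $f^O(O)\ge1-2\epsilon$.

(c) For each $S$, fewer than $L$ members $O$ satisfy $f^O(S)\ne f(S)$.

(d) If $\mathcal O=\{O\}$, then $f^O(S)=\min(1-\epsilon,1-e^{-h})$ unless both $h<\ln(1/\epsilon)$ and $|S\cap O|>\epsilon s$.

*Proof:* For $x\in[0,1]^U$ and $Q\in\mathcal O$, put

$$h=\frac1s\sum_{c\in U}x_c,\qquad a_Q=\frac1s\sum_{c\in Q}x_c,\qquad v_Q=\frac1{12}\Big(\big(2a_Q-h-\tfrac12\big)^+\Big)^2 .$$

Let $\partial_c=s\,\partial/\partial x_c$, $C=\ln(1/\epsilon)$ and $L=\lceil(C+3)/\epsilon\rceil$, and take $\eta\le L^{-2}$. If $L$ sets have $a_Q>\epsilon$, inclusion-exclusion gives $h\ge L\epsilon-\binom L2\eta>C+2$. Thus

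$$h\le C+2\quad\Longrightarrow\quad\text{fewer than }L\text{ sets have }a_Q>\epsilon.\tag{3}$$

*Construction.* Fix a smooth non-increasing function $\psi$ that equals 1 up to $1/4$ and 0 from $1/2$ on. Given $O$, define

$$w_c=\prod_{Q\ne O:\ c\in Q}\psi(a_Q)\quad(c\in O),\qquad w_c=0\quad(c\notin O),\qquad a=\frac1s\sum_cw_cx_c .$$

So $a$ measures the mass in $O$, discounting elements of other heavily used sets. Put $b=(a-\epsilon)^+$, $\chi(a)=(1-b)e^b$ and $R=e^{-h}\chi(a)$. Define

$$\Phi=1-e^{-h}-\sum_Qv_Q,\qquad \Phi^O=1-\epsilon e^{-h}-(1-\epsilon)R-\sum_{Q\ne O}v_Q .$$

Finally, let $f(S)=\min(1-\epsilon,\Phi(\mathbf 1_S))$ and $f^O(S)=\min(1-\epsilon,\Phi^O(\mathbf 1_S))$.

*Derivatives.* Consider a point with $h\le C+2$. Implied constants depend only on $\epsilon$. By (3), the first and second derivatives of each $w_c$ are bounded by a constant. Also, all but at most $L\eta s$ of the $w_c$ are locally constant. Since each $w_c$ is non-increasing,

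$$\partial_ca=w_c+O(\eta),\qquad \partial_{c'}\partial_ca=\partial_{c'}w_c+\partial_cw_{c'}+O(\eta)\le O(\eta).$$

For $a>\epsilon$ we have $\chi'=-be^b$ and $\chi''=-(1+b)e^b$. Hence, for $w,w'\in[0,1]$,

$$\chi-\chi'\cdot(w+w')+\chi''ww'=e^b\big[1-ww'-b(1-w)(1-w')\big]\ge\chi\cdot(1-ww').$$

The left side is also at least $\chi\cdot(1-ww')$ for $a<\epsilon$, where $\chi=1$. Since $\chi'\le0$, the chain rule gives

$$-\partial_cR\ge R-O(\eta),\qquad \partial_{c'}\partial_cR\ge R\,(1-w_cw_{c'})-O(\eta).\tag{4}$$

Choose $\eta$ so small that these errors are below $\epsilon e^{-C-2}$. The term $-\epsilon e^{-h}$ in $\Phi^O$ then absorbs them.

It remains to account for the terms $v_Q$. Distinct sets satisfy $a_Q+a_{Q'}\le h+\eta$, so at most one $Q$ has $2a_Q-h\ge1/2$. Suppose that there is one, and that $Q\ne O$. Then

$$a_Q\ge\tfrac12,\qquad h-a_Q\le\tfrac12,\qquad h\le\tfrac32 .$$

It follows that $w_c=0$ on $Q$, that $a\le1/2$, and that $(1-\epsilon)R\ge(1-\epsilon)/(2e)>1/6$.

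Now $|\partial_cv_Q|\le1/12$ and $|\partial_{c'}\partial_cv_Q|\le1/6$. The latter derivative is negative only if exactly one of $c,c'$ lies in $Q$, and then $w_cw_{c'}=0$. So (4) yields $\partial_c\Phi^O\ge0$ and $\partial_{c'}\partial_c\Phi^O\le0$. The same signs hold for $\Phi$, because $e^{-3/2}>1/6$.

*Admissibility.* Both functions vanish at the empty set. For $h\ge C$, every $v_Q$ is zero and $f=f^O=1-\epsilon$. Consider $S$, $S\cup\{c\}$, $S\cup\{c'\}$ and $S\cup\{c,c'\}$. If $|S|/s\ge C$, all four values are equal. Otherwise all four sets lie in the region just examined, and truncation at a constant preserves monotonicity and the submodular inequality.

*Properties.* The first part of (a) is immediate. If $S\subseteq O\in\mathcal O$, then $h=a_O\le1$, and

$$\beta+h/e-f(S)\ge\frac{(1-h)^2}{6}+\frac{((h-\frac12)^+)^2}{12}\ge\frac1{72}.$$

At $x=\mathbf 1_O$ we have $a=1$, $R\le\epsilon$, and $v_Q=0$ for $Q\ne O$. This proves (b). If $a_O\le\epsilon$, then $\chi(a)=1$ and $v_O=0$. Together with (3) and the case $h\ge C$, this proves (c) and (d). ∎

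### B. Users and Polynomials

Fix $k$. Let $\mathbb F$ be a field of prime order $q$. Let $\mathcal P$ be the set of polynomials of total degree at most $k$ on $\mathbb F^\ell$. A *label* is such a polynomial on $\mathbb F^{T-1}$. Two distinct polynomials of degree at most $k$ agree on at most a $k/q$ fraction of the points.

The following consequence of the low-degree theorem is proved in Appendix A. It matters that $\tau$ does not depend on $T$.

*Lemma 3:* For every $\xi\in(0,1)$ there are $\tau\in(0,1)$ and a prime $q\ge2k$ such that the following holds for every $T\ge2$ and all large $\ell$. Let $A:\mathbb F^{T-1}\to\mathbb F^\ell$ be a uniformly random affine map, jointly distributed with a set $\Lambda$ of labels. Suppose that $\mathbb E|\Lambda|\le\mu$ and that $\Pr[P\circ A\in\Lambda]\le\tau$ for all $P\in\mathcal P$. Then, for every $g:\mathbb F^\ell\to\mathbb F$ and an independent uniform $t\in\mathbb F^{T-1}$,

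$$\Pr\big[\exists\phi\in\Lambda:\ \phi(t)=g(A(t))\big]\le\xi(1+\mu).$$

We choose constants in the following order.

1. Set $\epsilon=10^{-5}$, and take $\eta,L$ from Lemma 2.
2. Take an integer $r$ with $(3/4)^r\le\eta$.
3. Take $\tau,q$ from Lemma 3 with $\xi=\epsilon^2/8$.
4. Take $D=2^d-1\ge3$ so large that $\zeta=(1+1/D)^r-1\le\epsilon\tau/200$.
5. Set $T=r(D-1)$, and let $K$ be the number of labels.

From now on only $\ell$ grows.

A *group* is a pair $\sigma=(A,\kappa)$, where $A:\mathbb F^{T-1}\to\mathbb F^\ell$ is affine and $\kappa\in(\mathbb F_2^d\setminus\{0\})^r$. We identify $A$ with its list of values at $T$ fixed affinely independent points. There are $n_0=D^rq^{\ell T}$ groups.

A *user* is a pair $(\sigma,\phi)$ of a group and a label. It *follows* $P$ if $\phi=P\circ A$. Every polynomial has exactly one follower in each group.

*Lemma 4:* There is a set of $(1+\zeta)n_0s=q^{O(\ell)}$ RBs, for some integer $s$, with the following property. Each $P\in\mathcal P$ partitions it into sets $O_\sigma(P)$ of size $s$, one for each group, and a remainder $H(P)$ of size $\zeta n_0s$. If a user of group $\sigma$ follows two distinct polynomials $P$ and $P'$, then

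$$|O_\sigma(P)\cap O_\sigma(P')|\le\eta s,\qquad O_\sigma(P')\subseteq O_\sigma(P)\cup H(P).\tag{5}$$

*Proof:* A *hat* is a point $x\in\mathbb F^\ell$ together with an arbitrary function $\gamma:\mathbb F\to\{0,1\}$. Its *color* under $P$ is $\gamma(P(x))$. The RBs are all the $r\times D$ arrays of hats, with columns indexed by the nonzero vectors of $\mathbb F_2^d$. The *syndrome* of a row is the sum of the indices of its hats of color 1.

Put an array in $H(P)$ if some row has syndrome zero. Otherwise, let $\kappa_i$ be the syndrome of row $i$, and delete the hat in column $\kappa_i$ of that row. The points of the $T$ remaining hats, read in a fixed order, specify a map $A$. Put the array in $O_{(A,\kappa)}(P)$.

In a uniformly random array, the colors are independent fair bits, even given all the points. So the syndromes are uniform, mutually independent, and independent of the points. Hence the sets $O_\sigma(P)$ have a common size $s$ and cover a $(D/(D+1))^r$ fraction of the arrays. This gives the stated sizes.

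Now let $P\circ A=P'\circ A$ with $P\ne P'$, and take an array in $O_\sigma(P')$. Its remaining hats have the same colors under both polynomials. If the deleted hats do too, the array lies in $O_\sigma(P)$. If the deleted hat of row $i$ changes color, that row has syndrome $\kappa_i+\kappa_i=0$ under $P$, so the array lies in $H(P)$.

Finally, choose the array uniformly from $O_\sigma(P')$ and condition on its remaining hats. The deleted hats are independent, and each is uniform subject to its color under $P'$. Each has the same color under $P$ with probability at most $\frac12+\frac k{2q}\le\frac34$. This proves the intersection bound. ∎

### C. The Instances

Let $W(\lambda)=\mathbb E\,\omega(\mathrm{Poisson}(\lambda))$. Its first two derivatives are expected first and second differences of $\omega$, so $W$ is non-decreasing and concave. Keeping five terms of the series gives

$$W(2)=2-e^{-2}\Big(2+\sum_{t\ge1}\frac{2^t}{t\cdot t!}\Big)<1.2335,\qquad\text{whereas}\quad 2(1-1/e)>1.2642.\tag{6}$$

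Define the concave function

$$\Psi(\mu)=W(2\mu)+200(\beta\mu+1/e)+2\epsilon(1+\mu),$$

and the constants

$$\theta=\Psi'(1)/\beta\ge200,\qquad\epsilon_0=\epsilon/(\theta K),\qquad Z=202+\theta(K-1).$$

The *public instance* has three disjoint bands. The profit of a user in a mode is the sum of the terms listed for that mode. Each term ignores the RBs outside its own domain.

*1) Pool band, mode 1.* For $x\in\mathbb F^\ell$, let $I_x$ be the set of pairs $(\sigma,t)$ with $\sigma=(A,\kappa)$ and $A(t)=x$. These sets have equal size. A *tuple* consists of a point $x$ and one element of $I_x$ for each *slot* $(a,i)\in\mathbb F\times\{1,2\}$. If slot $(a,i)$ holds $(\sigma,t)$, its *members* are the users $(\sigma,\phi)$ with $\phi(t)=a$.

Let $Y$ be the number of tuples. Each tuple whose $2q$ groups are distinct receives its own *pool* of $2n_0$ RBs. Every member of its slots has the term $(n_0/Y)G$ on that pool. A given group accounts for at most a $q^\ell/n_0=o(1)$ fraction of $I_x$. Thus a $1-o(1)$ fraction of the tuples receive pools.

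*2) Code band, mode 1.* This band consists of the RBs of Lemma 4. For a user $u$ of group $\sigma$, apply Lemma 2 to the family $\{O_\sigma(P):u\text{ follows }P\}$, taking $U$ to be its union. This is permitted by (5). The user has the term $200f_u$, where $f_u$ is the resulting function $f$.

*3) Reserve band, mode 0.* This band has $(K-1)n_0^2$ RBs. Every user has the term $\theta\min(1-\epsilon_0,\,1-e^{-|S|/n_0})$ on it.

A *planted instance* is obtained by making the following independent, uniformly random choices.

- Split every pool into halves, and replace $G$ by $G^*$.
- Choose $P\in\mathcal P$. For each follower $u$ of $P$, replace $f_u$ by $f_u^{O_\sigma(P)}$.
- Split the reserve band into $(K-1)n_0$ numbered parts of size $n_0$. Match them, in a fixed order, to the users who do not follow $P$. The mode-0 profit of a user matched to $O$ becomes $\theta f^O$, from Lemma 2 with parameter $\epsilon_0$, family $\{O\}$ and the whole band as $U$.

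All these profits are admissible.

In a planted instance, put the followers of $P$ in mode 1 and all other users in mode 0. In a pool at $x$, each of the slots $(P(x),1)$ and $(P(x),2)$ has a follower as a member. Give one half to each of these two distinct users. Give every follower its set $O_\sigma(P)$, and every other user its reserve part. For large $\ell$, this shows

$$OPT/n_0\ge2(1-\epsilon)-o(1)+200(1-2\epsilon)+\theta(K-1)(1-2\epsilon_0)\ge Z-0.005.\tag{7}$$

### D. Optimum of the Public Instance

*Lemma 5:* Every schedule for the public instance earns at most $n_0\big((1-1/e)Z-0.03\big)$.

*Proof:* Suppose that $\mu n_0$ users are in mode 1. While some polynomial has more than $\tau n_0$ unmarked followers in mode 1, add it to a list and mark those followers. The list has at most $\mu/\tau$ entries.

Let $\nu n_0$ be the number of marked users. Let $\Lambda_\sigma$ be the set of labels of the unmarked mode-1 users in group $\sigma$. For a uniformly random group, these sets satisfy the hypotheses of Lemma 3. We bound the profit of each band, divided by $n_0$.

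*Pool band.* By Lemma 1, this profit is at most $\mathbb E\,\omega(X+X')$ for a uniformly random tuple. Here $X$ and $X'$ count the unmarked and the marked mode-1 members, summed over the slots. We have $\mathbb EX'=2\nu$ and $\omega(X+X')\le\omega(X)+X'$.

Condition on the point $x$. The slots are now independent. Let $\mu_x$ be the mean of $|\Lambda_\sigma|$ over $I_x$, so that $\mathbb E[X\mid x]=2\mu_x$ and $\mathbb E\mu_x\le\mu$. Let $\pi_x(a)$ be the probability that slot $(a,1)$ has an unmarked mode-1 member, and let $\pi_x^*=\max_a\pi_x(a)$. Then $\sum_a\pi_x(a)\le\mu_x$. Lemma 9 in Appendix B and the bound $\omega\le2$ give

$$\mathbb E[\omega(X)\mid x]\le W(2\mu_x)+\min(2,\,4\mu_x\pi_x^*)\le W(2\mu_x)+\sqrt{8\mu_x\pi_x^*}.$$

Apply Lemma 3 with $g(x)$ equal to a maximizer of $\pi_x$. It yields $\mathbb E\pi_x^*\le\epsilon^2(1+\mu)/8$. By the inequalities of Jensen and Cauchy-Schwarz, the band contributes at most

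$$W(2\mu)+2\nu+\epsilon(1+\mu).\tag{8}$$

*Code band.* By Lemma 2(a) and (2), any user holding $hs$ RBs of this band has $f_u\le\beta+h/e$.

Consider a user marked because of $P$. By (5), every RB that it values lies in $O_\sigma(P)\cup H(P)$. Suppose it holds $h_1s$ RBs of the first set and $h_2s$ of the second. Subadditivity and Lemma 2(a) give

$$f_u\le\beta+h_1/e-1/100+h_2 .$$

The sets $H(P)$ of the listed polynomials contain at most $(\mu/\tau)\zeta n_0s$ RBs altogether. So the band contributes at most

$$200\Big(\beta\mu+\frac{1+\zeta}{e}-\frac\nu{100}+\frac{\mu\zeta}\tau\Big)\le200(\beta\mu+1/e)-2\nu+\epsilon(1+\mu).\tag{9}$$

*Reserve band.* There are $(K-\mu)n_0$ users in mode 0. By (2), the band contributes at most

$$\theta\Big(\beta(K-\mu)+\frac{K-1}e\Big)=\theta(K-1)(1-1/e)-\Psi'(1)(\mu-1).\tag{10}$$

The right sides of (8) and (9) sum to $\Psi(\mu)$, which is at most $\Psi(1)+\Psi'(1)(\mu-1)$. Adding (10), the total is at most

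$$W(2)+4\epsilon+(1-1/e)(Z-2).$$

The lemma now follows from (6). ∎

### E. Hardness of (1)

*Proof of Theorem 1:* Fix a query. We bound the probability that a random planted instance answers it differently from the public instance.

In the code band, this happens for fewer than $L$ choices of $P$, by Lemma 2(c). Here we use that the polynomials followed by one user have distinct sets $O_\sigma(P)$, by (5).

In a pool, it requires the imbalance of Lemma 1 to exceed $\epsilon$. This has probability $e^{-\Omega(n_0)}$ by Hoeffding's inequality for sampling without replacement. There are $q^{O(\ell)}$ pools.

In the reserve band, Lemma 2(d) requires a set of fewer than $n_0\ln(1/\epsilon_0)$ RBs to meet the user's random part in more than $\epsilon_0n_0$ RBs. The expected intersection is $O(1)$, so this also has probability $e^{-\Omega(n_0)}$.

Since $|\mathcal P|=q^{\binom{\ell+k}k}$ and $n_0\ge q^\ell$, the total probability is $O(1/|\mathcal P|)$.

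We have $n+m=q^{\Theta(\ell)}$. Choose $c_0$ so small that the query budget plus $n$ is $o(|\mathcal P|)$. Fix the algorithm's random bits and run it on the public instance. Regard the $n$ profit values of its output as further queries. With probability $1-o(1)$, the planted instance answers all these queries in the same way. The algorithm then returns the same schedule and earns the same profit.

No schedule earns more than $O(n_0)$ in any planted instance. By Lemma 5, the expected profit is therefore at most $n_0((1-1/e)Z-0.02)$ for large $\ell$. By (7), the ratio is at least

$$\frac{Z-0.005}{(1-1/e)Z-0.02}>\frac e{e-1}.$$

The left side does not depend on $\ell$. Take $\delta$ to be half the difference. ∎

The theorem also holds for rational profits of polynomial bit length. Put $\varrho=1/(nm^2)$. Add $\varrho(2m|S|-|S|^2)$ to every profit, and round down to a multiple of $\varrho$. This preserves admissibility and equality of answers, and it changes the profit of any schedule by $O(1)=o(n_0)$.

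## V. A Randomized Approximation Algorithm

We now show that the lower bound cannot be raised beyond 1.622. Scale the profits so that $\max_{i,j}p(M,i,j)=1$; the all-zero instance is trivial. Then $OPT\ge1$.

For an admissible $f$, let $F(x)$ be its expected value on a set containing each RB $c$ independently with probability $x_c$. For $o\in(0,1]$, put

$$\varphi_o(x)=1-(1-x)^{1/o}.$$

This function is concave and $(1/o)$-Lipschitz on $[0,1]$. It satisfies $o(1-x)\varphi_o'(x)=1-\varphi_o(x)$.

### A. A Linear Bound for One Profit

*Lemma 6:* Let $f$ be admissible with values in $[0,1]$, let $\iota\in(0,1)$, and let $o\in[\iota,1]^M$. We can compute positive numbers $g_0$ and $g_c$ $(c\in M)$ that satisfy the following, except with a prescribed probability $\varepsilon$.

(a) $f(S)\le g_0+\sum_{c\in S}g_c$ for every $S$.

(b) If a random vector $X\in[0,1]^M$, with arbitrary correlations, satisfies $\mathbb E\varphi_{o_c}(X_c)\ge a\ge0$ for all $c$, then $\mathbb EF(X)\ge a\,(g_0+\sum_co_cg_c)-\iota$.

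The running time is polynomial in the input size, $1/\iota$ and $\log(1/\varepsilon)$.

*Proof:* Work on the grid $\{0,1/B,\dots,1\}^M$, for an integer $B\ge2$ chosen below. Let $\tilde F(x)$ be the average of $f(\{c:t_c<x_c\})$ over a fixed sample of independent uniform vectors $t\in\{0,1/B,\dots,1-1/B\}^M$. This function is non-decreasing and submodular on the grid lattice, and $\tilde F(0)=0$. By Hoeffding's inequality and a union bound, a sample of polynomial size gives $|\tilde F-F|\le B^{-2}$ on the whole grid, except with probability $\varepsilon$.

Let $\tilde\varphi_c$ be a rational approximation of $\varphi_{o_c}$ within $B^{-2}$, exact at 0 and 1. Start with $\lambda=0$. For each $c$ in turn, raise $\lambda_c$ as far as possible while keeping

$$\Delta(x)=\tilde F(x)-\sum_{c'}\lambda_{c'}\tilde\varphi_{c'}(x_{c'})\ge0\quad\text{on the grid}.$$

This takes one submodular minimization over a product of chains for each positive value of $x_c$, and so takes polynomial time [21]. It produces a zero of $\Delta$ whose $c$th coordinate is positive. That point remains a zero in later steps. Also, $\Delta(\mathbf1)\ge0$ gives $\sum_c\lambda_c\le1$.

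The zeros of a non-negative submodular function are closed under coordinatewise maximum. We thus obtain a zero $x$ with all coordinates positive. Let $x^{-c}$ be $x$ with its $c$th coordinate lowered by $1/B$, and set

$$g_0=\tilde F(x)+B^{-2},\qquad g_c=(1-x_c)B\big(\tilde F(x)-\tilde F(x^{-c})\big)+2/B .$$

Submodularity gives $f(S)\le F(x)+\sum_{c\in S}(1-x_c)\frac{\partial F}{\partial x_c}(x)$. Since $F$ is multilinear, (a) follows.

From $\Delta(x^{-c})\ge0=\Delta(x)$ and the properties of $\varphi$, we get

$$o_cg_c\le\lambda_c\big(1-\varphi_{o_c}(x_c-1/B)\big)+4/B .$$

Summing, and using $\Delta(x)=0$ again,

$$g_0+\sum_co_cg_c\le\sum_c\lambda_c+O\big((m+1/\iota)/B\big).$$

Rounding $X$ down to the grid gives $F(X)\ge\sum_c\lambda_c\varphi_{o_c}(X_c)-O(1/(\iota B))$. Take expectations and choose $B=\Theta((m+1/\iota)/\iota)$ large enough. This proves (b). ∎

### B. Mode Selection and RB Assignment

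Let $\Pi$ be the polytope of vectors $(y,z)$ satisfying

$$y_{i0}+y_{i1}\le1,\qquad\iota\le z_{ijc}\le y_{ij},\qquad\sum_{i,j}z_{ijc}\le1 .$$

Set $\alpha=0.6166$, $\rho=4\alpha(1-\alpha)=0.94561776$, and

$$\pi(y)=\operatorname{median}\{\rho y,\ \tfrac12,\ 1-\rho+\rho y\}.$$

This function is non-decreasing, and $\pi(y)+\pi(1-y)=1$. The following procedure is therefore well defined.

**Algorithm 1** ROUND$(y,z)$

1. Independently, each user $i$ takes mode $j$ with probability $\pi(y_{ij})$, and otherwise stays idle.
2. A user $i$ in mode $j$ bids $z_{ijc}/\pi(y_{ij})$ on each RB $c$.
3. Each RB is assigned independently, with probabilities proportional to its bids.

*Lemma 7:* Condition on user $i$ taking mode $j$, and let $X_c$ be its share of the bids on $c$. With $o=z_{ijc}/y_{ij}$,

$$\mathbb E\varphi_o(X_c)\ge\alpha\,y_{ij}/\pi(y_{ij}).$$

*Proof:* Write $y=y_{ij}$, $\pi=\pi(y)$ and $\gamma=\pi/y$. Let $u$ be $\gamma$ times the sum of the other bids. Then $\mathbb Eu\le\gamma(1-yo)=\gamma-\pi o$, and

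$$1-\varphi_o(X_c)=R(u,o):=\big(u/(u+o)\big)^{1/o}.$$

We must show that $\gamma(1-\mathbb ER)\ge\alpha$.

We have $R=e^{-1/\Lambda}$, where $\Lambda=\int_0^1u^{1-t}(u+o)^t\,dt$ is concave in $(u,o)$ and at most $u+o/2$. Since $e^{-1/\Lambda}\le\Lambda/e$,

$$\mathbb ER\le(\gamma-\pi o+o/2)/e.\tag{11}$$

The function equal to $\Lambda/e$ for $\Lambda\le1$ and to $e^{-1/\Lambda}$ for $\Lambda\ge1$ is concave and increasing in $\Lambda$. It is thus a concave majorant of $R$ in $(u,o)$, and it coincides with $R$ near $(v,1)$ for every $v\ge1$. Its tangent plane there gives

$$R(u,o)\le\frac v{v+1}+\frac{u-v-b(v)(1-o)}{(v+1)^2},\qquad b(v)=v(v+1)\ln(1+1/v)-v .$$

The inequality $-\ln(1-t)\ge t+t^2/2$ at $t=1/(v+1)$ shows that $b(v)\ge v/(2v+2)\ge1/4$. Also $b(1)>0.386$. Taking expectations,

$$\mathbb ER\le\frac v{v+1}+\frac{\gamma-\min(\pi,b(v))-v}{(v+1)^2}.\tag{12}$$

Let $\gamma_0=\rho/(2\rho-1)$, which lies in $(1.061,1.062)$.

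*Case 1: $\pi\ge1/2$.* Here $\rho\le\gamma\le\gamma_0<e/2$. By (11),

$$\gamma(1-\mathbb ER)\ge\gamma(1-\gamma/e)\ge\rho(1-\rho/e)>\alpha .$$

In the other cases $\pi=1-\rho+\rho y$. So $\gamma>\gamma_0$ and $\pi=(1-\rho)\gamma/(\gamma-\rho)$. The last expression decreases in $\gamma$, and it equals $2\alpha-1<1/4$ at $\gamma=2\alpha$.

*Case 2: $\pi<1/2$ and $\gamma\ge2\alpha$.* Use (12) with $v=\gamma-\pi\ge1$. Since $\pi<b(v)$,

$$\gamma(1-\mathbb ER)\ge\frac\gamma{v+1}=\alpha+\frac{(1-\alpha)(\gamma-2\alpha)^2}{\gamma^2-\rho}\ge\alpha .$$

*Case 3: $\pi<1/2$ and $\gamma<2\alpha$.* With $v=1$, inequality (12) gives $4\gamma(1-\mathbb ER)\ge\gamma(3-\gamma+\min(\pi,b(1)))$. Both values of the minimum suffice:

$$\gamma(3-\gamma+\pi)=4\alpha+\frac{(\gamma-2\alpha)^2(4-4\alpha-\gamma)}{\gamma-\rho}\ge4\alpha,$$

$$\gamma(3-\gamma+b(1))\ge\gamma(3.386-\gamma)\ge1.061\cdot2.325>4\alpha .\qquad∎$$

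### C. Integrated Solution for (1)

For $v=(y,z)\in\Pi$, apply Lemma 6 to each profit $p(\cdot,i,j)$ with $o_c=z_{ijc}/y_{ij}$. The resulting coefficients define a linear function

$$\Gamma_v(y',z')=\sum_{i,j}\Big(g^{ij}_0y'_{ij}+\sum_cg^{ij}_cz'_{ijc}\Big).$$

**Algorithm 2** CUT-AND-ROUND

1. Set $\iota=10^{-6}/n$. Start the ellipsoid method from a ball containing the unit cube.
2. If the center $v$ is outside $\Pi$, cut with a violated constraint. Otherwise compute $\Gamma_v$ and keep the half-space $\{v':\Gamma_v(v')\ge\Gamma_v(v)\}$.
3. Repeat step 2 until the volume is below that of a cube of side $\iota$.
4. Apply Algorithm 1 to a visited center $v\in\Pi$ with the largest $\Gamma_v(v)$.

*Theorem 2:* Algorithm 2 is a randomized polynomial-time 1.622-approximation algorithm for (1), using value queries only.

*Proof:* The ellipsoid method takes polynomially many steps at polynomial precision [21]. Make the total failure probability of the calls to Lemma 6 at most $10^{-6}$, and suppose that none fails.

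Let $v^*$ be the incidence vector of an optimal schedule. By Lemma 6(a), $\Gamma_v(v^*)\ge OPT$ for every computed function. Take $(1-6n\iota)v^*$, add any number in $[2\iota,3\iota]$ to each $y$-coordinate, and add any number in $[\iota,2\iota]$ to each $z$-coordinate. The resulting points form a cube of side $\iota$ inside $\Pi$.

Some point $v'$ of this cube must be cut off, and this can happen only at a center $v\in\Pi$. Since the coefficients are positive,

$$\Gamma_v(v)>\Gamma_v(v')\ge(1-6n\iota)OPT.$$

The center chosen in step 4 satisfies the same bound. By Lemmas 6(b) and 7, rounding it earns in expectation at least

$$\sum_{i,j}\pi(y_{ij})\Big[\frac{\alpha y_{ij}}{\pi(y_{ij})}\Big(g_0^{ij}+\sum_c\frac{z_{ijc}}{y_{ij}}g_c^{ij}\Big)-\iota\Big]\ge\alpha\Gamma_v(v)-n\iota .$$

Using $OPT\ge1$ and allowing for failure, the expected profit is at least $0.61659\,OPT>OPT/1.622$. ∎

## VI. Conclusion

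We have shown that the best ratio for two-mode SU-MIMO FDPS, with general submodular profits and polynomially many value queries, is strictly above $e/(e-1)$ and at most 1.622. The ratio 4 of [1] can thus be reduced substantially, but not to its single-mode value.

The exact threshold remains open. Our query bound is superpolynomial, and we have not shown that it can be made exponential.

## Appendix A
## Low-Degree Test

The *line agreement* of $g:\mathbb F^\ell\to\mathbb F$ is the average, over all affine lines, of the largest fraction of the line on which $g$ equals a univariate polynomial of degree at most $k$. We use the following published theorem.

*Lemma 8* ([16]; see also [17]): For every $k$ and $\gamma>0$ there are $\gamma'>0$ and $q_0$ such that the following holds for all primes $q\ge q_0$ and all $\ell\ge2$. Every $g$ with line agreement at least $\gamma$ agrees with some member of $\mathcal P$ on at least a $\gamma'$ fraction of $\mathbb F^\ell$.

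The randomization step below is the standard way to pass from this statement to list decoding.

*Proof of Lemma 3:* Take $\gamma'$ from Lemma 8 with $\gamma=\xi^2/2$. Put $J=\lceil4/\gamma'\rceil$ and $\tau=\xi/(2J)$. Choose a prime $q\ge\max(q_0,2k)$ with

$$J^2k/q<1,\qquad Jk/q\le\xi/2,\qquad1/q\le\gamma'/4 .$$

List the polynomials that agree with $g$ on at least a $\gamma'/2$ fraction of the points. There are fewer than $J$, since $J$ such agreement sets would have a union of measure at least $2-J^2k/q>1$. Let $V$ be the set of points where $g$ agrees with a listed polynomial.

Replace the values of $g$ on $V$ by independent uniform values. Outside $V$, any polynomial agrees with the new function on less than a $\gamma'/2$ fraction of $\mathbb F^\ell$. Its agreement inside $V$ exceeds that fraction with probability $e^{-\Omega(q^\ell)}$. For large $\ell$, a union bound over $\mathcal P$ gives an outcome $g'$ whose agreement with every polynomial is below $\gamma'$. By Lemma 8, its line agreement is below $\gamma$.

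Let $a(A)$ be the largest agreement between a label and $g'\circ A$. The image under $A$ of a line in $\mathbb F^{T-1}$ is a single point with probability $q^{-\ell}$, and is otherwise a uniformly random line. Partitioning $\mathbb F^{T-1}$ into parallel lines therefore gives $\mathbb E\,a(A)\le\gamma+q^{-\ell}\le\xi^2$.

The event in Lemma 3 occurs with $A(t)\notin V$ with probability at most

$$\mathbb E\min\big(1,|\Lambda|\,a(A)\big)\le\mathbb E\sqrt{|\Lambda|\,a(A)}\le\xi\sqrt\mu\le\xi(1+\mu)/2 .$$

If it occurs with $A(t)\in V$, then $\phi(t)=P(A(t))$ for some listed $P$ and some $\phi\in\Lambda$. Either $\phi=P\circ A$, or two distinct labels agree at $t$. These alternatives have total probability at most $J\tau+\mu Jk/q\le\xi(1+\mu)/2$. ∎

## Appendix B
## Poisson Comparison

*Lemma 9:* Let $X_1,\dots,X_J$ be independent, bounded, non-negative integer random variables with sum $X$. Put $\pi_j=\Pr[X_j>0]$. Then

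$$\mathbb E\,\omega(X)\le W(\mathbb EX)+2\sum_j\pi_j^2 .$$

*Proof:* We use Le Cam's coupling [22]. The variable $X_j$ is a sum of a Bernoulli$(\pi_j)$ number of copies of $X_j$ conditioned to be positive. Replace this number by a Poisson$(\pi_j)$ number of independent copies. The mean is unchanged, and the two counts can be coupled to differ with probability at most $\pi_j^2$. As $0\le\omega\le2$, these replacements change $\mathbb E\,\omega$ by at most $2\sum_j\pi_j^2$.

The new sum is distributed as $\sum_iiY_i$, where the $Y_i$ are independent Poisson variables with $\sum_ii\,\mathbb EY_i=\mathbb EX$. For independent copies $Y_i^{(1)},\dots,Y_i^{(i)}$ of $Y_i$ and any integer $t\ge0$, concavity gives

$$\omega\Big(t+\sum_{l=1}^iY_i^{(l)}\Big)\ge\frac1i\sum_{l=1}^i\omega\big(t+iY_i^{(l)}\big).$$

So replacing each $iY_i$ by the sum of $i$ independent copies cannot decrease the expectation. The result is a Poisson variable with mean $\mathbb EX$. ∎
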